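\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\law}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Sharp Stepsize Threshold for Ergodicity of\\ Nonlinear Stochastic Approximation with Markovian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when constant-stepsize stochastic approximation (SA) in $\R^d$, driven by a Markov chain, converges to a unique stationary distribution. Huo, Zhang, Chen and Xie proved this for three times differentiable updates, using a projection step or a noise minorization condition, and asked whether these can be removed. We remove both. When consecutive data points have maximal correlation below one, we also remove differentiability. If the update is $L$-Lipschitz, its mean is $\mu$-strongly monotone, and $r<1$ bounds the maximal correlation and the mixing rate of the data, then the joint process $(x_k,\theta_k)$ converges in Wasserstein-2 distance at rate $(1-\alpha\mu)^{k/2}$ for all stepsizes
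\[
\alpha\lesssim \frac{(1-r)\mu^2}{dL^3}.
\]
This threshold has the optimal order in all four parameters. Above it, a smooth update driven by a two-state reversible chain can have several stationary distributions. The dependence on dimension occurs neither for i.i.d.\ data nor for linear updates. The condition on the data is also exact for finite chains: whenever it fails, some piecewise linear update has a continuum of stationary distributions at every stepsize.
\end{abstract}

\section{Introduction}

Constant-stepsize SA looks for the root $\theta^*$ of a mean field $\bar g(\theta)=\E_{x\sim\pi}[g(\theta,x)]$ by iterating $\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k)$. The iterates keep fluctuating, so their bias, their averages and the confidence intervals built from them are analyzed through a stationary distribution. Such an analysis needs this distribution to be unique and to attract every initialization.

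Suppose that $g$ is $L$-Lipschitz in $\theta$ and $\bar g$ is $\mu$-strongly monotone. For i.i.d.\ data, two trajectories that share their samples contract in mean square once $\alpha\le\mu/L^2$. For linear updates and Markovian data, the same holds after dividing the stepsize by a mixing time \cite{HCX}.

Huo, Zhang, Chen and Xie \cite{HZCX} explained why both arguments break down for nonlinear updates with Markovian data. Their Theorem~4.1 obtains Wasserstein convergence at rate $(1-\alpha\mu)^{k/2}$ for updates with three bounded derivatives, provided the iterates are projected onto a ball. Their results without projection need either noise with a density component of full support (Theorem~4.3) or an asymptotically linear update (Theorem~C.1). They leave open whether projection and minorization can be dispensed with.

\textbf{Our Contributions:~~} We answer this question, and we determine when Lipschitz continuity alone is enough. No result below uses projection or minorization.
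\begin{itemize}
\item \emph{Ergodicity without smoothness.} If consecutive data points have maximal correlation below one, then every Lipschitz SA with strongly monotone mean converges at rate $(1-\alpha\mu)^{k/2}$ for $\alpha\le\alpha_\star/2500$, where $\alpha_\star=(1-r)\mu^2/(dL^3)$ (Theorem~\ref{thm:main}). This covers all reversible uniformly ergodic chains.
\item \emph{A matching lower bound.} For $d\ge2$, $r\ge1/2$ and $L\ge500\mu$, the conclusion fails for some instance at every $\alpha\ge10^5\alpha_\star$ (Theorem~\ref{thm:sharp}).
\item \emph{The exact condition on the data.} A finite ergodic chain makes every such SA ergodic at small stepsizes if and only if its maximal correlation is below one (Theorem~\ref{thm:data}).
\item \emph{Arbitrary uniformly ergodic data.} For the remaining chains, it suffices that $g$ be nearly linear in some neighborhood of $\theta^*$ (Theorem~\ref{thm:smooth}). This includes all update functions $g$ considered in \cite{HZCX}.
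\end{itemize}

\paragraph*{Related work} Among results later than \cite{HZCX}, J.~Zhang, Mao and Mukherjee \cite{ZMM} prove Wasserstein ergodicity for unprojected SGD with Markovian noise. They assume that each sample update is $C^1$ and co-coercive, and that its mean is monotone \emph{conditionally on the previous data point}. We assume monotonicity only for the stationary mean. Hadavi, Mou, Samsonov and Wai \cite{HMSW} study bias and weak convergence when the data kernel depends on the iterate. Their results may overlap with the smooth case of Theorem~\ref{thm:smooth}. Our main contributions are Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:data}, for which we know of no earlier counterpart. Section~\ref{sec:related} gives further references and the origins of our tools.

\paragraph*{Notations} We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$, and $B(\theta,D)$ for the closed ball with center $\theta$ and radius $D$. Total variation distance is the supremum over events. As in \cite{HZCX}, $\bar W_2$ is the Wasserstein-2 distance on $\cX\times\R^d$ for the metric $(\one\{x\ne x'\}+\|\theta-\theta'\|^2)^{1/2}$. The letter $s$ denotes constants that do not depend on $\alpha$, $k$, $d$ or the initial state, and that may change between lines.

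\section{Problem Setup and Preliminaries}

Let $(x_k)_{k\ge0}$ be a Markov chain on a standard Borel space $\cX$, with kernel $P$ and stationary distribution $\pi$. We consider
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\alpha\big(g(\theta_k,x_k)+\xi_{k+1}(\theta_k)\big).
\end{equation}
The $\xi_k$ are i.i.d.\ mean-zero random fields, independent of the data and of $\theta_0$. They may vanish identically. Given $x_0$, the point $\theta_0$ is independent of the later data. All maps are jointly measurable, and $g(\theta,\cdot)$ is $\pi$-integrable with mean $\bar g(\theta)$. We denote by $\Phi_{i,k}$ the random map taking $\theta_i$ to $\theta_k$, and put $\Phi_k=\Phi_{0,k}$.

\begin{assumption}[Uniform Ergodicity]\label{a:erg}
There are $R\ge1$ and $r\in(0,1)$ with $\|P^k(x,\cdot)-\pi\|_{\rm TV}\le Rr^k$ for all $x$ and $k$.
\end{assumption}

\begin{assumption}[Lipschitz Update]\label{a:lip}
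Almost surely, $g(\cdot,x)+\xi_1(\cdot)$ is $L$-Lipschitz for every $x$.
\end{assumption}

\begin{assumption}[Strong Monotonicity]\label{a:mon}
For some $\mu>0$ and all $\theta,\theta'$, we have $\langle\theta-\theta',\bar g(\theta)-\bar g(\theta')\rangle\le-\mu\|\theta-\theta'\|^2$.
\end{assumption}

Taking expectations shows that $g(\cdot,x)$ and $\bar g$ are $L$-Lipschitz. Hence $\mu\le L$, and $\bar g$ has a unique root $\theta^*$.

\begin{assumption}[Noise Moments, $p\ge1$]\label{a:noise}
For some $\sigma>0$, we have $\sup_x\|g(\theta^*,x)\|+\|\xi_1(\theta^*)\|_{L^{2p}}\le\sigma$.
\end{assumption}

Lipschitz continuity of $\xi_1$ is not listed in \cite[Theorem 4.1]{HZCX}, but it is used in the proof there, and some regularity of $\xi_1$ is needed. To see this, take $g(\theta,x)=-\theta$ on $\R$, and let $\xi_1(\theta)$ have mean zero, variance one and values in $(\theta+\Z)\cap[-2,2]$. For $\alpha\le1$, the recursion preserves $[-2,2]$ and every coset of $\alpha\Z$, so each coset carries a stationary distribution.

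Let $\Pi f=\pi(f)$, and let $P^*$ be the adjoint of $P$ on $L^2(\pi)$. The operator norm
\[
\rho(P):=\|P-\Pi\|_{L^2(\pi)}=\|P^*-\Pi\|_{L^2(\pi)}
\]
is the maximal correlation between $x_0$ and $x_1$ at stationarity.

\begin{assumption}[One-Step Decorrelation]\label{a:gap}
$\rho(P)\le r$.
\end{assumption}

Since $r$ may be increased in Assumption~\ref{a:erg}, this only asks that $\rho(P)<1$. Under Assumption~\ref{a:erg}, the operator $P^k-\Pi$ has norm at most $2$ on $L^1(\pi)$ and at most $2Rr^k$ on $L^\infty(\pi)$. Interpolation gives
\begin{equation}\label{eq:interp}
\rho(P^k)\le2\sqrt{Rr^k}.
\end{equation}
For reversible chains $\rho(P^k)=\rho(P)^k$, so $\rho(P)<1$ holds automatically. For a finite ergodic chain, $\rho(P)<1$ means that $P^\top P$ is irreducible.

\section{Analytical Challenges and Techniques}

This section is informal; the proofs are in the appendices.

Run two trajectories on the same data and noise, and write $z_k=(\theta_k,\theta_k')$ and $w_k=\theta_k-\theta'_k$. Strong monotonicity would contract $w_k$ if $x_k$ were independent of $z_k$. The usual way to regain independence is to replace $z_k$ by an earlier value. When $w_k$ is tiny, this requires the Jacobian of $g$ to vary slowly. A Lipschitz function gives no such control. Its Jacobian can respond to arbitrarily fine features of $\theta_k$, and those features may record the recent data.

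\textbf{Our approach:} We bound how much the iterates can record. One step of \eqref{eq:sa} shrinks volume in $\R^{2d}$ by a factor no smaller than $(1-\alpha L)^{2d}$. One step of the data chain shrinks the $x$-dependent part of the joint density of $(z,x)$ by the factor $r$ in $L^2$. When the second effect dominates, the density is nearly independent of $x$, and strong monotonicity applies.

To make this quantitative, we follow the $L^2$ norm of the density with weight $\|w\|^{2q}$. The logarithm of its square changes in one step by at most
\[
\underbrace{-2q\alpha\mu}_{\text{monotonicity}}+\underbrace{O(d\alpha L)}_{\text{loss of volume}}+\underbrace{O\big(q^2\alpha^2L^2/(1-r)\big)}_{\text{memory}}.
\]
The second term forces $q\gtrsim dL/\mu$, and the third then forces $\alpha\lesssim\alpha_\star$. The noise need not have a density, because we put the density in the initial condition. Since $q$ is much larger than $d$, a chaining argument then passes from random initial points to all initial points at once.

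The lower bound shows that the volume term reflects a real effect. A stable linear filter with $d-1$ coordinates can predict the current data point with correlation of order $\sqrt{d\alpha L/(1-r)}$. Once this exceeds a multiple of $\mu/L$, the prediction can be used to destabilize the last coordinate.

\section{Main Results}

\subsection{Weak Convergence of Lipschitz SA}

Define
\[
\alpha_\star:=\frac{(1-r)\mu^2}{dL^3}.
\]

\begin{thm}[Ergodicity of Lipschitz SA]\label{thm:main}
Let Assumptions~\ref{a:erg}--\ref{a:gap} hold with $p=1$, and let $0<\alpha\le\alpha_\star/2500$. Then $(x_k,\theta_k)_{k\ge0}$ has exactly one stationary distribution $\bar\nu_\alpha$, and its $\theta$-marginal has a finite second moment. For every $(x_0,\theta_0)\in\cX\times\R^d$ and $k\ge0$,
\[
\bar W_2\big(\law(x_k,\theta_k),\bar\nu_\alpha\big)\le s\,(1+\|\theta_0-\theta^*\|)\,(1-\alpha\mu)^{k/2},
\]
where $s$ depends only on $\mu,L,\sigma,R$.
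\end{thm}

The metric and the rate are those of \cite[Theorem 4.1]{HZCX}, now without projection and without any derivative of $g$. The theorem is proved in Appendix~\ref{app:main}. It rests on the following estimate, proved in Appendix~\ref{app:sync}, which shows that whole balls of initial points collapse together.

\begin{prop}[Uniform Synchronization]\label{prop:sync}
In the setting of Theorem~\ref{thm:main}, let $x_0\sim\pi$. For all $D\ge\sigma/L$ and $k\ge0$,
\[
\big\|\diam\Phi_k\big(B(\theta^*,D)\big)\big\|_{L^2}\le16\,D\,e^{-3\alpha\mu k/4}.
\]
\end{prop}

\subsection{Sharpness of the Conditions}

\begin{thm}[Optimality of the Stepsize Threshold]\label{thm:sharp}
Let $d\ge2$, $r\in[1/2,1)$, $L\ge500\mu$ and $10^5\alpha_\star\le\alpha\le2\mu/L^2$. There is an instance of Assumptions~\ref{a:erg}--\ref{a:gap} for which $(x_k,\theta_k)_{k\ge0}$ has at least three stationary distributions. In this instance the data chain is reversible with two states, $R=1$, $\xi_k\equiv0$, $g$ is $C^\infty$ in $\theta$, and $\bar g$ is linear.
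\end{thm}

For $\alpha>2\mu/L^2$, convergence already fails without noise. Indeed, for $g(\theta)=(-\mu+i\sqrt{L^2-\mu^2})\theta$ on $\mathbb C=\R^2$, each step multiplies $|\theta|^2$ by $1-2\alpha\mu+\alpha^2L^2>1$. Thus, in the parameter range of Theorem~\ref{thm:sharp}, the critical stepsize of the whole class lies between $\alpha_\star/2500$ and $10^5\alpha_\star$.

This is smaller, by a factor of order $dL/\mu$, than the scale $(1-r)\mu/L^2$ suggested by the linear theory. It does not conflict with the dimension-free condition in \cite{HZCX}, where the constant $L$ also bounds higher derivatives of $g$.

\begin{thm}[Characterization of the Data]\label{thm:data}
Let $P$ be an irreducible aperiodic kernel on a finite set. The following are equivalent.
\begin{enumerate}
\item[(i)] $\rho(P)<1$.
\item[(ii)] Every recursion \eqref{eq:sa} driven by $P$ and satisfying Assumptions~\ref{a:lip}--\ref{a:noise} with $p=1$ has a unique stationary distribution for all sufficiently small $\alpha$.
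\end{enumerate}
If (i) fails, then a single scalar piecewise linear $g$ satisfying these assumptions, with $\xi_k\equiv0$, has a continuum of mutually singular stationary distributions for every $\alpha>0$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:sharp}.

\subsection{Weak Convergence for Arbitrary Uniformly Ergodic Data}

By Theorem~\ref{thm:data}, dropping Assumption~\ref{a:gap} requires a further condition on the update. A local one is enough.

\begin{assumption}[Local Near-Linearity]\label{a:loc}
There are $\delta>0$ and matrices $A(x)$ such that $\theta\mapsto g(\theta,x)-A(x)\theta$ is $(\mu/16)$-Lipschitz on $B(\theta^*,2\delta)$ for every $x$.
\end{assumption}

This holds if $g'(\theta,x)$ exists near $\theta^*$ and is continuous at $\theta^*$ uniformly in $x$. In particular, it holds under the smoothness assumption of \cite{HZCX}.

\begin{thm}[Ergodicity under Local Near-Linearity]\label{thm:smooth}
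Let Assumptions~\ref{a:erg}--\ref{a:noise} and~\ref{a:loc} hold for some $p\ge1$, and put $\epsilon=\min\{1,p\mu/(5L)\}$. There are $\alpha_0>0$ and $s$, depending only on $p,\mu,L,\sigma,\delta,R,r$, with the following property. For $0<\alpha\le\alpha_0$, the joint process has exactly one stationary distribution $\bar\nu_\alpha$, its $\theta$-marginal has a finite second moment, and for all $(x_0,\theta_0)$ and $k\ge0$,
\[
\bar W_2\big(\law(x_k,\theta_k),\bar\nu_\alpha\big)\le s\,(1+\|\theta_0-\theta^*\|)^p\,(1-\epsilon\alpha\mu)^{k/2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:smooth}. Finite variance already gives geometric convergence. If $\xi_1(\theta^*)$ is bounded, as in the coupling proof of \cite{HZCX}, or Gaussian, we may take $p=5L/\mu$ and obtain the rate $(1-\alpha\mu)^{k/2}$.

\subsection{Central Limit Theorem}

\begin{cor}[Central Limit Theorem]\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, or of Theorem~\ref{thm:smooth} with $p=1$, let $(x_\infty,\theta_\infty)\sim\bar\nu_\alpha$. There is a covariance matrix $\Sigma^{(\alpha)}$ such that, from every initial state,
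\[
\frac1{\sqrt k}\sum_{j<k}\big(\theta_j-\E[\theta_\infty]\big)\Rightarrow\mathcal N(0,\Sigma^{(\alpha)}).
\]
\end{cor}

\subsection{Algorithmic Implications}

Assumption~\ref{a:gap} can be enforced by the user. After each update, toss a fair coin to decide whether to reuse the current data point or to read the next one. This replaces $P$ by $(I+P)/2$ and leaves $\pi$ and $\theta^*$ unchanged.

\begin{cor}[Random Sample Reuse]\label{cor:lazy}
Let Assumptions~\ref{a:erg}--\ref{a:noise} hold with $p=1$, and let $m$ be an integer with $Rr^m\le1/16$. Then Theorem~\ref{thm:main} applies to SA with random sample reuse, with $1-r$ replaced by $1/(32m^2)$.
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}.

\paragraph*{Q-Learning with Linear Features} Let $x_k=(S_k,A_k,S_{k+1})$ be a finite ergodic chain of transitions. For features $\phi$, reward $c$ and discount factor $\gamma$, the update is
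\[
g\big(\theta,(S,A,S')\big)=\phi(S,A)\Big(c(S,A)+\gamma\max_a\phi(S',a)^\top\theta-\phi(S,A)^\top\theta\Big).
\]
Assume the stability condition $\gamma^2\E_\pi[\max_a(\phi(S',a)^\top w)^2]<\E_\pi[(\phi(S,A)^\top w)^2]$ for all $w\ne0$, of the type introduced in \cite{MMR}. By Cauchy--Schwarz and compactness of the unit sphere, it implies Assumption~\ref{a:mon}.

Consecutive data points share a state, so $\rho(P)=1$ as soon as two states are visited. If the greedy action at $\theta^*$ is unique in every state, Theorem~\ref{thm:smooth} gives ergodicity. With random sample reuse, Corollary~\ref{cor:lazy} gives ergodicity even in the presence of ties, at a stepsize that does not depend on the action gaps.

\section{Related Work}\label{sec:related}

\textbf{SA with Constant Stepsizes.} Wasserstein convergence and bias expansions were established for SGD with i.i.d.\ data in \cite{DDB}, and for Markovian linear SA in \cite{HCX}. Nonsmooth updates are treated in \cite{ZHCX} for i.i.d.\ noise, and in \cite{ZX24} for tabular Q-learning. Allmeier and Gast \cite{AG} compute the bias of smooth Markovian SA. The papers \cite{WW,ZX26} describe the rescaled stationary distribution as $\alpha\downarrow0$, the latter also for nonsmooth mean fields with Markovian multiplicative noise. Our subject is the limit $k\to\infty$ at a fixed $\alpha$.

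\textbf{Random Dynamical Systems.} The idea that little loss of volume forces near-independence comes from the invariance principle of Ledrappier \cite{Led} and Avila and Viana \cite{AV}. It was used to prove synchronization on the circle by Malicet \cite{Mal}, and by Matias \cite{Mat} for Markovian iterations. Lemma~\ref{lem:pair} may be viewed as a quantitative weighted $L^2$ relative of that principle. Irreducibility of $P^\top P$ is Bufetov's strict irreducibility, which governs ergodicity of skew products of measure-preserving maps \cite{Buf,LPZ}.

\textbf{Tools.} Lemma~\ref{lem:tilt} is a perturbation bound of the kind used for Chernoff inequalities on Markov chains \cite{Lez}. Chaining from two-point estimates follows \cite{GRR,Sch}, and backward iteration follows \cite{DF}. Weighting a distance by a Lyapunov function, as in Appendix~\ref{app:smooth}, is a known device \cite{HM,ZMM}. The lower bound combines Laguerre filters \cite{Wah} with a stochastic persistence argument \cite{BS}.

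\section{Conclusion}

Projection and noise minorization are not needed for ergodicity of nonlinear Markovian SA. Smoothness is not needed either when the data have maximal correlation below one, and the critical stepsize is then of order $(1-r)\mu^2/(dL^3)$. We have not optimized the numerical constants or the stepsize $\alpha_0$ of Theorem~\ref{thm:smooth}. The lower bound does not cover $d=1$ or nearly independent data, and the characterization of the data is limited to finite state spaces.

\appendix

\section{Additional Notations}

In all proofs we translate coordinates so that $\theta^*=0$. We write $B(D)=B(0,D)$, $|A|$ for Lebesgue measure, and $\omega=|B(1)|$. The map $\Phi_{i,k}$ is $e^{\alpha L(k-i)}$-Lipschitz.

Given a number $D_0\ge0$, define
\[
D_{j+1}=(1+\alpha L)D_j+\alpha\Big(\sup_x\|g(0,x)\|+\|\xi_{j+1}(0)\|\Big).
\]
This nondecreasing sequence does not depend on the data. Whatever the data, a trajectory that lies in $B(D_i)$ at time $i$ lies in $B(D_j)$ at every time $j\ge i$. Minkowski's inequality gives
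\begin{equation}\label{eq:growth}
\|D_j\|_{L^{2p}}\le e^{\alpha Lj}(D_0+\sigma/L).
\end{equation}

\section{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

Set $\gamma=\mu/(40L)$, $q=d/\gamma\ge40$ and $\eta=2q\alpha L$. The condition $\alpha\le\alpha_\star/2500$ implies
\begin{equation}\label{eq:small}
\alpha L\le\frac12,\qquad \eta\le\frac{1-r}4,\qquad \frac{7q\alpha L^2}{1-r}\le\frac\mu8 .
\end{equation}

\subsection{Step 1: One Step of the Data Chain}

\begin{lem}\label{lem:tilt}
For measurable $b:\cX\to[-\eta,\eta]$ and $f\in L^2(\pi)$,
\[
\pi\big((1+b)(P^*f)^2\big)\le\Big(1+\pi(b)+\frac{2\eta^2}{1-r}\Big)\pi(f^2).
\]
\end{lem}

\begin{proof}
Put $c=\pi(f)$ and $t=\|f-c\|_{L^2(\pi)}$. Then $P^*f=c+v$, where $\pi(v)=0$ and $\|v\|_{L^2(\pi)}\le rt$. The left side is at most
\[
(1+\pi(b))c^2+2\eta|c|t+(1+\eta)r^2t^2 .
\]
Now use $2\eta|c|t\le\frac{2\eta^2}{1-r}c^2+\frac{1-r}2t^2$. The coefficient of $t^2$ becomes at most
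\[
r+\eta+\frac{1-r}2\le1-\eta\le1+\pi(b).
\]
Since $\pi(f^2)=c^2+t^2$, the lemma follows.
\end{proof}

\subsection{Step 2: Contraction on Average over Pairs}

For $z=(\theta,\theta')\in\R^{2d}$, let $W(z)=\|\theta-\theta'\|^{2q}$.

\begin{lem}\label{lem:pair}
Let $x_0\sim\pi$. For bounded Borel sets $A\subset\R^{2d}$ and $S\subset\R^d$,
\[
\E\int_A\|\Phi_k(\theta)-\Phi_k(\theta')\|^q\,\one\{\Phi_k(\theta),\Phi_k(\theta')\in S\}\dd\theta\dd\theta'
\le|S|\,e^{-\frac{33}{40}q\alpha\mu k}\Big(\int_AW\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $F=F_{x,\xi}:\R^{2d}\to\R^{2d}$ apply the map $\theta\mapsto\theta+\alpha(g(\theta,x)+\xi(\theta))$ to both components. We have $\|Fz-F\tilde z\|\ge(1-\alpha L)\|z-\tilde z\|$. So $F$ is injective, and its inverse increases volume by a factor of at most $(1-\alpha L)^{-2d}\le e^{4d\alpha L}$. Therefore
\begin{equation}\label{eq:vol}
\int H(Fz)\dd z\le e^{4d\alpha L}\int H(z)\dd z\qquad\text{for all measurable }H\ge0.
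\end{equation}

Fix $z$ with $w=\theta-\theta'\ne0$; then also $W(Fz)>0$. Define
\[
T=2q\alpha\,\frac{\langle w,\ g(\theta,x)+\xi(\theta)-g(\theta',x)-\xi(\theta')\rangle}{\|w\|^2},\qquad b_z(x)=\E_\xi[T].
\]
Then $|T|\le\eta\le1$, and $\pi(b_z)\le-2q\alpha\mu$ by Assumption~\ref{a:mon}. Expanding the square gives
\[
\frac{W(Fz)}{W(z)}\le\Big(1+\frac Tq+\alpha^2L^2\Big)^q\le e^{q\alpha^2L^2}e^T\le e^{q\alpha^2L^2}(1+T+\eta^2).
\]
By Lemma~\ref{lem:tilt} and $\|P^*\|_{L^2(\pi)}\le1$, every $f\in L^2(\pi)$ thus satisfies
\begin{equation}\label{eq:onestep}
\int(P^*f)^2(x)\,\E_\xi[W(F_{x,\xi}z)]\,\pi(\mathrm dx)\le\Lambda\,W(z)\,\pi(f^2),
\end{equation}
where
\[
\Lambda=\exp\Big(q\alpha^2L^2-2q\alpha\mu+\frac{3\eta^2}{1-r}\Big).
\]

We may assume $|A|>0$. Extend the stationary data chain to time $-1$. Take $z_0$ uniform on $A$ and independent of the data and noise, and let $z_{k+1}=F_{x_k,\xi_{k+1}}z_k$. Below, $\iint$ denotes integration against $\mathrm dz\,\pi(\mathrm dx)$. We claim that $(z_k,x_{k-1})$ has a density $f_k$ with respect to this measure, and that
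\begin{equation}\label{eq:energy}
\mathcal E_k:=\iint f_k^2\,W\le\big(e^{4d\alpha L}\Lambda\big)^k\,|A|^{-2}\int_AW .
\end{equation}
For $k=0$, this holds with $f_0=\one_A/|A|$.

Suppose that it holds for $k$. Given $x_{k-1}$, the point $x_k$ is independent of $z_k$. Hence $(z_k,x_k)$ has density $P^*f_k$, with $P^*$ acting on the second variable. For measurable $\varphi\ge0$, Cauchy--Schwarz, \eqref{eq:onestep} and \eqref{eq:vol} give
\begin{align*}
\E[\varphi(z_{k+1},x_k)]&=\E_\xi\iint(P^*f_k)(z,x)\,\varphi(Fz,x)\\
&\le\Big(\E_\xi\iint(P^*f_k)^2(z,x)\,W(Fz)\Big)^{1/2}\Big(\E_\xi\iint\frac{\varphi^2(Fz,x)}{W(Fz)}\Big)^{1/2}\\
&\le\big(e^{4d\alpha L}\Lambda\,\mathcal E_k\big)^{1/2}\Big(\iint\frac{\varphi^2}W\Big)^{1/2}.
\end{align*}
Apply the Riesz representation theorem in $L^2(W^{-1}\mathrm dz\,\pi(\mathrm dx))$. It shows that $(z_{k+1},x_k)$ has a density $f_{k+1}$ with $\mathcal E_{k+1}\le e^{4d\alpha L}\Lambda\,\mathcal E_k$. This proves \eqref{eq:energy}.

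By \eqref{eq:small},
\[
\frac{\log(e^{4d\alpha L}\Lambda)}{2q\alpha}=-\mu+2\gamma L+\frac{\alpha L^2}2+\frac{6q\alpha L^2}{1-r}\le-\mu+\frac\mu{20}+\frac\mu8=-\frac{33}{40}\mu .
\]
The left side of the lemma equals $|A|\iint f_kW^{1/2}\one_{S\times S}$. By Cauchy--Schwarz this is at most $|A|\,|S|\,\mathcal E_k^{1/2}$, which gives the result.
\end{proof}

\subsection{Step 3: From Averages to All Initial Points}

Let $S=B(3De^{3\alpha Lk})$ and $G=\{\|\Phi_k(0)\|\le De^{3\alpha Lk}\}$. On the event $G$, we have $\Phi_k(B(2D))\subset S$. By \eqref{eq:growth} with $D_0=0$ and Markov's inequality, $\Prob(G^c)\le e^{-4\alpha Lk}$. The diameter never exceeds $2De^{\alpha Lk}$, so
\begin{equation}\label{eq:bad}
\big\|\one_{G^c}\diam\Phi_k(B(D))\big\|_{L^2}\le2De^{-\alpha Lk}.
\end{equation}

For $j\ge0$, let $h_j=2^{-j}D$ and define
\begin{align*}
A_j&=\{(u,v)\in B(2D)^2:\|u-v\|\le3h_j\},\\
M_j&=\Big(\frac1{\omega^2h_j^{2d}}\int_{A_j}\|\Phi_k(u)-\Phi_k(v)\|^q\dd u\dd v\Big)^{1/q}.
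\end{align*}
Fix $\theta\in B(D)$. Put $B_{-1}=B(D)$ and $B_j=B(\theta,h_j)$ for $j\ge0$, and let $\phi_j$ be the average of $\Phi_k$ over $B_j$. For $j\ge0$, the product $B_{j-1}\times B_j$ lies in $A_j$ and has volume at least $\omega^2h_j^{2d}$. Jensen's inequality gives $\|\phi_j-\phi_{j-1}\|\le M_j$. By continuity, $\phi_j\to\Phi_k(\theta)$. Neither $\phi_{-1}$ nor $M_j$ depends on $\theta$, so
\[
\diam\Phi_k(B(D))\le2\sum_{j\ge0}M_j .
\]

We have $|A_j|\le\omega^2(6Dh_j)^d$ and $|S|=\omega(3De^{3\alpha Lk})^d$. Apply Lemma~\ref{lem:pair}. The factors $\omega$ cancel, and since $d/q=\gamma$ and $3\gamma L=3\mu/40$,
\begin{align*}
\|\one_GM_j\|_{L^2}\le\|\one_GM_j\|_{L^q}
&\le3h_j\Big(\frac{3De^{3\alpha Lk}\sqrt{6Dh_j}}{h_j^2}\Big)^{\gamma}e^{-\frac{33}{40}\alpha\mu k}\\
&=3D\,(3\sqrt6)^\gamma\,2^{-j(1-3\gamma/2)}\,e^{-3\alpha\mu k/4}.
\end{align*}
As $\gamma\le1/40$, we have $(3\sqrt6)^\gamma\le1.06$ and $\sum_{j\ge0}2^{-j(1-3\gamma/2)}\le2.1$. So the contribution of $G$ is at most $14De^{-3\alpha\mu k/4}$. Adding \eqref{eq:bad} completes the proof. \qed

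\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma turns synchronization under stationary data into ergodicity from any initial state. We state it in a form that also serves Theorem~\ref{thm:smooth}.

\begin{lem}\label{lem:erg}
Let Assumptions~\ref{a:erg}--\ref{a:noise} hold, let $\epsilon\in(0,1]$, and let $\alpha\le(1-r)\epsilon\mu/(64pL^2)$. Suppose that
\begin{equation}\label{eq:S}
\|\Phi_k(\theta_0)-\Phi_k(0)\|_{L^2}\le KD^pe^{-3\epsilon\alpha\mu k/4}\qquad(k\ge0)
\end{equation}
whenever $D\ge1+\sigma/L$, $x_0\sim\pi$, and $\theta_0\in B(D)$ almost surely, where $\theta_0$ may depend on $x_0$. Then there is exactly one stationary distribution $\bar\nu_\alpha$, and its $\theta$-marginal has a finite second moment. For every deterministic $(x_0,\theta_0)$,
\begin{equation}\label{eq:concl}
\bar W_2\big(\law(x_k,\theta_k),\bar\nu_\alpha\big)+\|\Phi_k(\theta_0)-\Phi_k(0)\|_{L^2}\le s(1+\|\theta_0\|)^p(1-\epsilon\alpha\mu)^{k/2},
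\end{equation}
where $s$ depends only on $K,p,\epsilon,\mu,L,\sigma,R$.
\end{lem}

Proposition~\ref{prop:sync} gives \eqref{eq:S} with $p=\epsilon=1$ and $K=16$. Also $\alpha_\star/2500\le(1-r)\mu/(64L^2)$. So Theorem~\ref{thm:main} follows from the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
Put $a=\epsilon\alpha\mu\le1/64$ and $\kappa=\epsilon\mu/(16pL)\le1/16$. Fix $k$ and let $t=\lceil\kappa k\rceil\le k$.

\emph{Step 1: Coupling with stationary data.} Using independent randomness, couple $x_t$ maximally with a variable $x_t'\sim\pi$. If $x'_t=x_t$, set $x_j'=x_j$ for $j>t$. Otherwise let $x'$ evolve independently according to $P$. Denote by $\Phi'$ the maps driven by $x'$ and the same noise fields.

Take $D_0=1+\sigma/L+\|\theta_0\|$. Conditionally on $\xi_1,\dots,\xi_t$, the radius $D_t$ is fixed, $x_t'\sim\pi$, and $\theta_t\in B(D_t)$. Moreover, given $x_t'$, the later values of $x'$ are independent of $\theta_t$. So \eqref{eq:S} applies to $\Phi'_{t,k}(\theta_t)-\Phi'_{t,k}(0)$.

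If the coupling succeeds, then $\theta_k=\Phi'_{t,k}(\theta_t)$. It fails with probability at most $Rr^t$, independently of $D_k$, and both $\theta_k$ and $\Phi'_{t,k}(0)$ always lie in $B(D_k)$. Hence
\[
\|\theta_k-\Phi'_{t,k}(0)\|_{L^2}\le K\|D_t\|_{L^{2p}}^p\,e^{-3a(k-t)/4}+2\sqrt{Rr^t}\,\|D_k\|_{L^2}.
\]
The choices of $t$ and $\alpha$ give
\[
p\alpha Lt+\tfrac34at\le2p\alpha Lt\le1+\tfrac18ak,\qquad r^{t/2}\le e^{-(1-r)\kappa k/2}\le e^{-2\alpha Lk}.
\]
Together with \eqref{eq:growth}, these bounds yield
\begin{equation}\label{eq:couple}
\Prob(x_k\ne x_k')^{1/2}+\|\theta_k-\Phi'_{t,k}(0)\|_{L^2}\le s(1+\|\theta_0\|)^pe^{-5ak/8}.
\end{equation}
The coupling does not depend on $\theta_0$. Applying \eqref{eq:couple} to both $\theta_0$ and $0$ shows that, for every $x_0$,
\begin{equation}\label{eq:forget}
\|\Phi_k(\theta_0)-\Phi_k(0)\|_{L^2}\le s(1+\|\theta_0\|)^pe^{-5ak/8}.
\end{equation}

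\emph{Step 2: Existence.} Take stationary data $(\tilde x_j)$ and i.i.d.\ noise indexed by $\Z$, with associated maps $\tilde\Phi$. Set $\vartheta_n=\tilde\Phi_{-n,0}(0)$ and $j_0=\lceil1/(\alpha L)\rceil$. For $j\le j_0$, \eqref{eq:growth} gives $\|\tilde\Phi_{-n-j,-n}(0)\|_{L^{2p}}\le e^2\sigma/L$. Conditioning on the history up to time $-n$ and using \eqref{eq:forget}, we get
\[
\|\vartheta_{n+j}-\vartheta_n\|_{L^2}\le se^{-5an/8}\qquad(0\le j\le j_0).
\]
Sum over blocks of length $j_0$, and note that $aj_0\ge\epsilon\mu/L$. It follows that $\vartheta_n$ has an $L^2$ limit $\vartheta$, with $\|\vartheta_n-\vartheta\|_{L^2}\le se^{-5an/8}$.

The pair $(\tilde x_1,\tilde\Phi_{0,1}(\vartheta_n))$ has the same law as $(\tilde x_0,\vartheta_{n+1})$. Letting $n\to\infty$ shows that $\bar\nu_\alpha:=\law(\tilde x_0,\vartheta)$ is stationary.

\emph{Step 3: Rate and uniqueness.} The pair $(x_k',\Phi'_{t,k}(0))$ has the law of $(\tilde x_0,\vartheta_{k-t})$, and $k-t\ge15k/16-1$. By \eqref{eq:couple} and Step~2,
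\[
\bar W_2\big(\law(x_k,\theta_k),\bar\nu_\alpha\big)\le s(1+\|\theta_0\|)^pe^{-9ak/16}.
\]
Since $e^{-9a/8}\le1-a$ for $a\le1/9$, this and \eqref{eq:forget} prove \eqref{eq:concl}.

Let $Q$ be the joint kernel, and let $f(x,\theta)=\one_C(x)\psi(\theta)$ with $C$ measurable and $\psi$ bounded and Lipschitz. By \eqref{eq:concl}, $Q^kf\to\bar\nu_\alpha(f)$ pointwise. By dominated convergence, any stationary distribution agrees with $\bar\nu_\alpha$ on all such $f$, and hence equals it.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:data}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph*{Step 1: Parameters.} Let $\lambda=L/4$. We choose an integer $n\in[1,d-1]$ and $\rho\in[1/2,r]$ such that
\begin{equation}\label{eq:u}
12500\,\frac{\mu^2}{L^2}\ \le\ u:=\frac{n\alpha\lambda}{1-\rho}\ \le\ \frac18 .
\end{equation}
At $(n,\rho)=(d-1,r)$ the lower bound holds, because $d-1\ge d/2$ and $\alpha\ge10^5\alpha_\star$. If the upper bound holds too, we take this pair.

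Otherwise, start from $(1,1/2)$, where $u=\alpha L/2\le1/500$. Increase $\rho$ continuously to $r$, and then increase $n$ one unit at a time. Stop as soon as $u\ge1/16$. A jump at most doubles $u$, so $u\le1/8$ at that point. Since $12500\mu^2/L^2\le1/20$, \eqref{eq:u} holds.

The data chain lives on $\{-1,1\}$. At each step it holds with probability $\rho$, and otherwise draws a fresh uniform sign. Thus $P=\rho I+(1-\rho)\Pi$, and Assumptions~\ref{a:erg} and~\ref{a:gap} hold with $R=1$.

\paragraph*{Step 2: A filter that records the data.} Let $N$ be the shift on $\R^n$, with $Ne_i=e_{i+1}$ for $i<n$ and $Ne_n=0$. Consider
\begin{equation}\label{eq:filter}
y_{k+1}=y_k+\alpha\lambda\big(-y_k+\tfrac12Ny_k+x_ke_1\big).
\end{equation}
Each step is a contraction with factor $1-\alpha\lambda/2$, and it preserves the ball $\|y\|\le2$. So $(x_k,y_k)$ has a unique stationary distribution. In this step and the next, we work with the stationary process indexed by $\Z$.

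Put $a=1-\alpha\lambda$. The $i$th coordinate of $y_0$ is a linear combination of $(x_{-1-j})_{j\ge0}$. Its coefficients have generating function
\[
\frac{\alpha\lambda\,(\alpha\lambda\zeta/2)^{i-1}}{(1-a\zeta)^i}.
\]
These $n$ functions vanish to different orders at $\zeta=0$. They therefore form a basis of the space of functions $U(\zeta)/(1-a\zeta)^n$, where $U$ is a polynomial of degree less than $n$. Define
\[
\mathsf B(\zeta)=\Big(\frac{a-\zeta}{1-a\zeta}\Big)^n=\sum_{j\ge0}b_j\zeta^j,\qquad \mathsf C(\zeta)=1-a^n\mathsf B(\zeta)=\sum_{j\ge0}c_j\zeta^j .
\]
The terms of degree $n$ cancel in the numerator of $\mathsf C$, so $\mathsf C$ belongs to this space. Hence there is a nonzero $\ell\in\R^n$ with
\[
Y:=\langle\ell,y_0\rangle=\sum_{j\ge0}c_jx_{-1-j}.
\]

Since $|\mathsf B|=1$ on the unit circle, we have $\sum_ib_i^2=1$ and $\sum_ib_ib_{i+j}=0$ for $j\ge1$. Also $b_0=a^n$, $c_0=1-b_0^2$, and $c_j=-b_0b_j=\sum_{i\ge1}b_ib_{i+j}$ for $j\ge1$. It follows that
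\begin{equation}\label{eq:coef}
\sum_jc_j^2=c_0,\qquad|c_j|\le c_0,\qquad c_0=1-a^{2n}\le2u(1-\rho).
\end{equation}

Next, $\alpha\lambda\le u(1-\rho)\le1/16$, so $a>\rho$. We can write $\mathsf C(\rho)=1-(1-\beta)^n$ with $\beta=(1-a^2)/(1-a\rho)\in(0,1)$. Moreover,
\[
n\beta\ge\frac{n\alpha\lambda(2-\alpha\lambda)}{(1-\rho)(1+u)}\ge\frac32u .
\]
As $u\le1/8$, this gives
\begin{equation}\label{eq:Crho}
\mathsf C(\rho)\ge1-e^{-3u/2}\ge u.
\end{equation}

\paragraph*{Step 3: A bounded predictor of the current data point.} Let $t=1/(5\sqrt u)$. We show that
\begin{equation}\label{eq:Gamma}
\Gamma:=\E[x_0\sin(tY)]\ge0.06\sqrt u .
\end{equation}
By reversibility, we may generate the past from $x_0$ by the same hold-or-redraw rule. Let $M$ be the number of holds before the first redraw. Then
\[
\Prob(M>j)=\rho^{j+1},\qquad \E[M]\le(1-\rho)^{-1},\qquad \E[M^3]\le6(1-\rho)^{-3}.
\]
We have $Y=Hx_0+Y'$, where
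\[
H=\sum_{j<M}c_j,\qquad Y'=\sum_{j\ge M}c_jx_{-1-j}.
\]
The sign $x_0$ is independent of $(M,Y')$. Hence $\Gamma=\E[\sin(tH)\cos(tY')]$.

Given $M$, the signs appearing in $Y'$ form a stationary chain with correlations $\rho^{|i-j|}$. By \eqref{eq:coef} and \eqref{eq:Crho},
\begin{gather*}
\E[H]=\rho\,\mathsf C(\rho)\ge\frac u2,\qquad\E|H|\le2u,\qquad\E|H|^3\le48u^3,\\
\E[Y'^2\mid M]\le\frac{1+\rho}{1-\rho}\,c_0\le4u .
\end{gather*}
Use the inequality $|\sin A\cos B-A|\le|A|^3/6+|A|B^2/2$. It gives
\[
\Gamma\ge\frac{tu}2-t^3(8u^3+4u^2)\ge\frac{tu}2-5t^3u^2=0.06\sqrt u ,
\]
which is \eqref{eq:Gamma}. By \eqref{eq:u}, we conclude that $\lambda\Gamma\ge1.6\mu$.

\paragraph*{Step 4: The update.} Write $\theta=(y,v,\tilde y)\in\R^n\times\R\times\R^{d-n-1}$ and put $h=1/(t\|\ell\|)$. Define
\[
g(\theta,x)=\Big(\lambda\big(-y+\tfrac12Ny+xe_1\big),\ \ -\mu v+\lambda x\sin(t\langle\ell,y\rangle)\,h\tanh(v/h),\ \ -\mu\tilde y\Big).
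\]
The linear part has norm at most $3\lambda/2$. The gradient of the nonlinear term has norm at most $\lambda$. So $g(\cdot,x)$ is $L$-Lipschitz. The terms containing $x$ have mean zero under $\pi$. Hence $\bar g$ is linear, and it is $\mu$-strongly monotone because $\lambda/2\ge\mu$. Assumption~\ref{a:noise} holds with $\sigma=\lambda$.

From now on take $\tilde y=0$. The coordinate $y$ follows \eqref{eq:filter}, and $v_{k+1}=m(x_k,y_k,v_k)\,v_k$, where
\[
m(x,y,v)=1-\alpha\mu+\alpha\lambda x\sin(t\langle\ell,y\rangle)\,\frac{\tanh(v/h)}{v/h}
\]
is extended continuously to $v=0$. We have $|m-1|\le2\alpha\lambda\le1/2$, so the sign of $v_k$ never changes. Also $|v_{k+1}|\le(1-\alpha\mu)|v_k|+\alpha\lambda h$. Thus the compact set
\[
\mathcal K=\{-1,1\}\times\{\|y\|\le2\}\times[0,\lambda h/\mu]
\]
is invariant, and the chain on it is Feller.

There is exactly one stationary distribution $\nu_0$ concentrated on $\{v=0\}$. We have $\log m\ge(m-1)-(m-1)^2$, and $4\alpha\lambda^2\le\mu/2$ because $\alpha\le2\mu/L^2$. Therefore
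\[
\nu_0(\log m)\ge\alpha\big(-\mu+\lambda\Gamma-4\alpha\lambda^2\big)\ge0.1\,\alpha\mu>0 .
\]

Now start in $\mathcal K$ with $v_0=\lambda h/\mu$. Let $\nu_+$ be a weak limit point of the averages $k^{-1}\sum_{j<k}\law(x_j,y_j,v_j)$. It is stationary by the Feller property. Since
\[
\sum_{j<k}\log m(x_j,y_j,v_j)=\log(v_k/v_0)\le0,
\]
we have $\nu_+(\log m)\le0$. So $\nu_+\ne\nu_0$, and $\nu_+$ gives positive mass to $\{v>0\}$. The dynamics commute with $v\mapsto-v$, so the reflection of $\nu_+$ is a third stationary distribution. \qed

\subsection{Proof of Theorem~\ref{thm:data}}

A finite irreducible aperiodic chain is uniformly ergodic. So (i) implies (ii) by Theorem~\ref{thm:main}.

Suppose that $\rho(P)=1$. In finite dimension the norm is attained, so some nonzero $f$ with $\pi(f)=0$ satisfies $\pi((Pf)^2)=\pi(f^2)$. The conditional variance of $f(x_1)$ given $x_0$ then vanishes. That is, $f(x')=Pf(x)$ whenever $P(x,x')>0$.

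Let $\chi(x)=1$ if $f(x)>0$ and $\chi(x)=-1$ otherwise. Define $\chi^+$ in the same way from $Pf$. Then $\chi$ takes both values, $\chi(x_{k+1})=\chi^+(x_k)$ almost surely, and $\pi(\chi^+)=\pi(\chi)$. For $\theta\in\R$, set
\[
g(\theta,x)=\chi^+(x)-\chi(x)-\frac{\theta\,\one\{\chi(x)\theta<0\}}{\pi\{x':\chi(x')=\chi(x)\}} .
\]
This function is Lipschitz and piecewise linear in $\theta$, and $\bar g(\theta)=-\theta$.

Fix $\alpha>0$ and $c\in(-1,1)$. If $\theta_k=\alpha(\chi(x_k)+c)$, then the indicator vanishes, and so $\theta_{k+1}=\alpha(\chi(x_{k+1})+c)$. Hence the law of $(x,\alpha(\chi(x)+c))$ with $x\sim\pi$ is stationary. Different values of $c$ give disjoint supports. \qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

By Lemma~\ref{lem:erg}, it suffices to prove \eqref{eq:S}. Run two trajectories $z_j=(\theta_j,\theta_j')$ on the same data and noise. Start from a deterministic $(x_0,z_0)$ with $\theta_0\ne\theta_0'$. Define
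\[
w_j=\theta_j-\theta'_j,\qquad N_j=(\delta^2+\|z_j\|^2)^{1/2},\qquad V_j=\|w_j\|^{2\epsilon}N_j^{2(p-\epsilon)}.
\]
The definition of $\epsilon$ gives $p-\epsilon\ge4p/5$, and hence $(p-\epsilon)\mu\ge4\epsilon L$.

Fix a block length $n$, to be chosen below, and assume $\alpha nL\le1$. Constants $C$ depend only on $p,\mu,L,\sigma,\delta,R,r$. Constants in $O_n(\cdot)$ may also depend on $n$.

\paragraph*{Step 1: Expansion over one block.} Let $Z=\max_{j\le n}\|z_j-z_0\|/N_0$. Summing the increments in \eqref{eq:sa} and using \eqref{eq:growth} and $N_0\ge\delta$, we get $\|Z\|_{L^{2p}}=O_n(\alpha)$. By Assumption~\ref{a:lip}, $\|w_j-w_0\|\le O_n(\alpha)\|w_0\|$ almost surely for $j\le n$. Put
\[
I_1=\frac{\langle w_0,w_n-w_0\rangle}{\|w_0\|^2},\qquad I_2=\frac{\langle z_0,z_n-z_0\rangle}{N_0^2}.
\]
Then $|I_1|\le O_n(\alpha)$ and $|I_2|\le Z$. Moreover,
\begin{align*}
(\|w_n\|/\|w_0\|)^{2\epsilon}&\le1+2\epsilon I_1+O_n(\alpha^2),\\
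(N_n/N_0)^{2(p-\epsilon)}&\le1+2(p-\epsilon)I_2+C(Z^2+Z^{2p}).
\end{align*}
The first bound follows from concavity of $t\mapsto t^\epsilon$. The second follows from Taylor's formula when $Z\le1/4$, and from $N_n/N_0\le1+Z$ otherwise. Multiplying the bounds and taking expectations gives
\begin{equation}\label{eq:block}
\E[V_n]/V_0\le1+2\epsilon\,\E[I_1]+2(p-\epsilon)\E[I_2]+O_n(\alpha^2).
\end{equation}

\paragraph*{Step 2: The drift.} The noise fields contribute nothing to $\E[I_1]$ or $\E[I_2]$, since they have mean zero. For bounded $\varphi$, Assumption~\ref{a:erg} gives
\begin{equation}\label{eq:mix}
\Big|\sum_{j<n}\E[\varphi(x_j)]-n\pi(\varphi)\Big|\le\frac{2R}{1-r}\sup|\varphi| .
\end{equation}
In $\E[I_2]$, replacing $z_j$ by $z_0$ inside $g$ costs $O_n(\alpha^2)$. Both $\|g(\theta_0,x)\|$ and $\|g(\theta'_0,x)\|$ are at most $(L+\sigma/\delta)N_0$. So \eqref{eq:mix} and Assumption~\ref{a:mon} give
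\[
\E[I_2]\le-\alpha n\mu\,\|z_0\|^2/N_0^2+C\alpha+O_n(\alpha^2).
\]

\textbf{Case 1: $\|z_0\|>\delta$.} Here $\|z_0\|^2/N_0^2\ge1/2$, and $\E[I_1]\le\alpha nL+O_n(\alpha^2)$ by Lipschitz continuity. The terms proportional to $\alpha n$ in \eqref{eq:block} therefore sum to at most
\[
\alpha n\big(2\epsilon L-(p-\epsilon)\mu\big)\le-2\epsilon\alpha n\mu .
\]

\textbf{Case 2: $\|z_0\|\le\delta$.} Write $\Delta_j(x)=g(\theta_j,x)-g(\theta_j',x)$. On the event $\{Z\le1/2\}$, both trajectories stay in $B(2\delta)$ up to time $n$. Assumption~\ref{a:loc} implies $\|A(x)\|\le2L$. On this event it therefore gives
\[
\|\Delta_j(x)-\Delta_0(x)\|\le2L\|w_j-w_0\|+\frac\mu{16}\big(\|w_j\|+\|w_0\|\big)\le\Big(\frac\mu8+O_n(\alpha)\Big)\|w_0\| .
\]
The complementary event has probability $O_n(\alpha^2)$, and on it the left side is at most $4L\|w_0\|$. Applying \eqref{eq:mix} to $\varphi=\langle w_0,\Delta_0(\cdot)\rangle/\|w_0\|^2$, we obtain
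\[
\E[I_1]\le-\tfrac78\alpha n\mu+C\alpha+O_n(\alpha^2).
\]

In both cases,
\[
\E[V_n]/V_0\le1-\tfrac74\epsilon\alpha n\mu+C\alpha+O_n(\alpha^2).
\]

\paragraph*{Step 3: Iteration.} Choose $n$ so that $C\le\epsilon n\mu/8$. Then choose $\alpha_0$ so that, for $\alpha\le\alpha_0$, the last term is at most $\epsilon\alpha n\mu/8$ and the stepsize condition of Lemma~\ref{lem:erg} holds. The bounds are uniform in $(x_0,z_0)$. So the Markov property gives
\[
\E[V_{in}]\le e^{-3\epsilon\alpha\mu in/2}\,V_0\qquad(i\ge0).
\]
Since $\|w_j\|\le\sqrt2N_j$ and $N_j\ge\delta$, we have $\|w_j\|^2\le2\delta^{2-2p}V_j$ and $V_0\le2N_0^{2p}$. Within a block, $\|w_j\|$ grows by a factor of at most $e$. Hence
\[
\|w_k\|_{L^2}\le CN_0^p\,e^{-3\epsilon\alpha\mu k/4}\qquad(k\ge0).
\]
This is trivially true when $w_0=0$ as well. Taking $\theta_0'=0$ and conditioning on $(x_0,\theta_0)$ gives \eqref{eq:S}. \qed

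\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:clt}}

We use the following theorem of Maxwell and Woodroofe \cite{MW}. Let a stationary ergodic Markov chain have kernel $Q$, and let $h$ be centered and square integrable. If
\[
\sum_{n\ge1}n^{-3/2}\Big\|\sum_{k<n}Q^kh\Big\|_{L^2}<\infty,
\]
then the partial sums of $h$, divided by $\sqrt n$, converge in law to a centered normal distribution.

Take $h(x,\theta)=\theta-\E[\theta_\infty]$. By \eqref{eq:concl} with $p=1$, the norms $\|Q^kh\|_{L^2(\bar\nu_\alpha)}$ decay geometrically. The stationary chain is ergodic because $\bar\nu_\alpha$ is unique. With the Cram\'er--Wold device, this proves the corollary for the stationary initialization.

Now fix $t$. For the stationary initialization and for any deterministic one, \eqref{eq:concl} gives
\[
\sum_{k\ge t}\E\|\theta_k-\Phi_{t,k}(0)\|<\infty.
\]
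So replacing $\theta_k$ by $\Phi_{t,k}(0)$ changes the normalized sum by a term that tends to zero in probability. The laws of the sequence $(\Phi_{t,k}(0))_{k\ge t}$ under the two initializations differ by at most $Rr^t$ in total variation. Letting $t\to\infty$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:lazy}}

Let $\tilde P=(I+P)/2$. The binomial expansion gives
\[
\|\tilde P^k(x,\cdot)-\pi\|_{\rm TV}\le R\Big(\frac{1+r}2\Big)^k.
\]
Since $m(1-r)\ge1-r^m\ge15/16$, we have $(1+r)/2\le1-1/(32m^2)$.

By \eqref{eq:interp}, $\rho(P^m)\le1/2$. Let $f$ be centered, and take all norms in $L^2(\pi)$. Then
\[
\tfrac12\|f\|\le\|f-P^mf\|\le m\|f-Pf\|.
\]
The parallelogram identity now gives
\[
\|\tilde Pf\|^2\le\|f\|^2-\tfrac14\|f-Pf\|^2\le\Big(1-\frac1{16m^2}\Big)\|f\|^2 .
\]
Thus $\tilde P$ satisfies Assumptions~\ref{a:erg} and~\ref{a:gap} with $r$ replaced by $1-1/(32m^2)$. \qed

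\end{document}
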